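# Approximation Limits of Piecewise-Affine Input-Aware Projections for Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

An input-aware projection method maps a quadratic program (QP) in $n$ variables to an $n\times k$ matrix and solves the QP over the range of that matrix. Nguyen and Nguyen (2025) bounded the number of samples needed to compete with the best ReLU network of a given architecture. We ask how good that network can be.

We consider generators that are affine on each of $M$ convex pieces, as ReLU networks are. For fixed $n$, we determine their best expected optimality gap on two uniform distributions over QPs with condition number at most 2 and inactive constraints. For dense QPs the gap is $M^{-2/n+o(1)}$ for every $k\le n-6\sqrt n$. This is the rate of a lookup table that calls no solver, and the range of $k$ is sharp up to the constant 6. For separable QPs the gap is $\Theta(M^{-2/(n-2k+1)})$ when $2k\le n$, and a single affine map makes it arbitrarily small when $2k>n$. Finally, suppose the instances have $r<n$ homogeneous equality constraints whose coefficients have a density given the objective. Then ReLU networks approach the optimum if $k\ge r$, whereas for $k<r$ every ReLU network, of any size, almost surely recovers only the origin.

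## 1 Introduction

Projection methods shrink a large QP by restricting its variable to a subspace. Given an instance $\pi=(Q,c,A,b)$ and a matrix $P\in\mathbb R^{n\times k}$, one computes

$$\ell(P,\pi)=\min_{y\in\mathbb R^k}\Big\{\tfrac12y^\top P^\top QPy+c^\top Py\ \Big|\ APy\le b\Big\}.$$

The recovered point $Py$ is feasible, so $\ell(P,\pi)$ is at least the true optimum $\mathrm{OPT}(\pi)$. For linear programs, Sakaue and Oki (2024) proposed learning $P$ from past instances, and Iwata and Sakaue (2025) proposed learning a network $f$ that outputs a matrix $f(\pi)$ for each instance.

Nguyen and Nguyen (2025) analyzed both settings for convex QPs. In the input-aware setting, $f$ is a ReLU network with $W$ weights, $L$ hidden layers and $U$ hidden units, applied to the entries of $\pi$. For instances with $m$ constraints they bound the pseudo-dimension by

$$O\big(W(L\log(U+mk)+\min(m,k\log m))\big).$$

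Empirical risk minimization therefore competes with the best network in the class.

A user would like a guarantee against $\mathrm{OPT}(\pi)$ instead. Such a guarantee seems plausible: one column suffices if it is the optimal solution, and further columns let the solver repair the network's errors. We show how far the guarantee can be strengthened in this direction. Our lower bounds hold for all weights, and hence for every training method and sample size.

**Contributions.** The first two results concern the uniform distributions of Section 4, whose instances are well conditioned and have inactive constraints. Implied constants depend on $n$.

1. For dense QPs and every $k\le n-6\sqrt n$, the best expected gap with $M$ affine pieces is $M^{-2/n+o(1)}$ (Theorem 5.6). In this range, the projected solve does not improve on the exponent of a piecewise-constant guess. For $n\ge13$ and $k\ge n-\sqrt n$, it does.
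2. For separable QPs with $2k\le n$, the best gap is $\Theta(M^{-2/s})$, where $s=n-2k+1$ (Theorem 5.4). Thus each column removes two dimensions. ReLU networks with skip connections need $\Theta(s\log(1/\epsilon))$ units as the target gap $\epsilon$ tends to zero, here with absolute constants. At a fixed depth $L\ge2$, their best gap lies between the orders $U^{-4L}$ and $U^{-4(L-1)}$.
3. With $r<n$ homogeneous equality constraints whose coefficients have a density given the objective, there is an all-or-nothing threshold at $k=r$ (Theorem 6.2). In particular, under the assumptions of Nguyen and Nguyen, no guarantee of convergence to the optimum is possible for any $k\le n-2$, however large the network.

**Technical challenges and overviews.** Lower bounds for ReLU networks usually rest on the fact that an affine function cannot follow a curved one. That fact does not apply here, because the solver chooses $y$ after seeing the instance. The recovered solution is a nonlinear rational function even on one piece. The effect is real: Lemma 5.3 makes $k$ columns do the work of $2k-1$.

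Our starting point is that the solver changes the relevant Hessians of the solution map by matrices of rank at most $2k$. We first make this quantitative on an arbitrary convex piece, with no bound on the weights (Lemma 5.1). Any curvature that remains forces the piece to be thin (Lemma 5.2), which settles the separable case. The dense case needs a finer argument, which plays the volume of the solutions on a piece against the volume of the instances that share one solution (Lemma 5.5).

## 2 Related Works

**Learned projections.** The guarantees of Nguyen and Nguyen (2025) and Iwata and Futami (2025) for input-aware QP projections control the estimation error. We know of no earlier bound on the optimal approximation error of this method. The graph network of Iwata and Futami multiplies hidden features by entries of the instance, so it is not piecewise affine. Of our lower bounds, only Proposition 6.3 allows such multiplications.

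**Parameter-dependent subspaces.** Bonito et al. (2020) partition a parameter domain, assign a fixed affine space to each cell, and give upper bounds on the number of cells. Our subspaces may also move within a cell. Fanaskov et al. (2025) predict subspaces with networks and give evidence that enlarging the subspace makes learning easier. Our rates quantify the benefit of a larger subspace for QPs. The number of polyhedral pieces is also the usual measure of complexity in explicit model predictive control (Bemporad et al. 2002).

**Approximation by networks and algebraic complexity.** We use the standard count of linear regions (Montúfar et al. 2014; Raghu et al. 2017). Yarotsky (2017), Safran and Shamir (2017), and Liang and Srikant (2017) combine such counts with curvature to obtain lower bounds for direct prediction. The last of these papers also performs arithmetic by extracting digits, as we do. The idea that a small linear system limits the rank of a Hessian comes from the determinantal lower bound of Mignon and Ressayre (2004); see also Landsberg, Manivel and Ressayre (2013). The limit taken in Lemma 5.3 is in the spirit of approximate algorithms (Bini 1980).

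## 3 Backgrounds on Piecewise-Affine Generators

A *generator* maps instances to $\mathbb R^{n\times k}$, where $k\ge1$. We allow rank-deficient outputs, since $\ell(P,\pi)$ depends only on the range of $P$.

**Definition 3.1.** A generator *has $M$ pieces* if its domain is partitioned into at most $M$ convex sets, on each of which it is affine. It need not be continuous. Given the partition, $M_\nu\le M$ denotes the largest number of pieces that meet one $\nu$-dimensional affine subspace.

Our ReLU networks may have skip connections: each unit, and the output, may read the input and all earlier layers. This includes the architecture of Nguyen and Nguyen.

**Lemma 3.2.** A ReLU network with $L$ hidden layers and $U$ hidden units has a partition with $M\le2^U$ and $M_\nu\le(3+3U/(\nu L))^{\nu L}$.

*Proof.* Partition the inputs according to which units have positive preactivation. These sets are convex, and the network is affine on each. Once the pattern of the earlier layers is fixed, a layer of width $w$ tests $w$ affine functions. On a $\nu$-dimensional subspace, these tests have at most $\sum_{j\le\nu}\binom wj\le\binom{w+\nu}{\nu}\le(3+3w/\nu)^\nu$ outcomes. Multiply over the layers and apply the AM–GM inequality. ∎

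## 4 Problem Settings

### 4.1 Two Families of Well-Conditioned QPs

Write $g=-c$, and take the constraints to be $\|x\|_\infty\le3\sqrt n$. The parameter $t=(Q,g)$ is uniform on one of two convex bodies $\Omega\subset\mathbb R^d$.

- **Separable QPs:** $Q=\mathrm{diag}(q)$ and $(q,g)\in[1,2]^{2n}$.
- **Dense QPs:** $Q$ is symmetric, $I\preceq Q\preceq2I$, and $g\in[1,2]^n$.

Both families satisfy the regularity assumptions of Nguyen and Nguyen. The origin is feasible, the feasible region is bounded, and the optimal value lies in $[-2n,0]$.

**Proposition 4.1.** The optimal solution is $x(t)=Q^{-1}g$. If $\rho$ is its Euclidean distance from the range of $P$, and $\tilde x$ is the recovered solution, then

$$\tfrac12\rho^2\le\ell(P,\pi)-\mathrm{OPT}(\pi)\le\rho^2,\qquad \rho^2\le\|x(t)-\tilde x\|^2\le2\rho^2 .$$

*Proof.* The objective at $v$ equals $\frac12\|v-x(t)\|_Q^2$ plus a constant. Its minimizer on a subspace is the $Q$-orthogonal projection of $x(t)$. This point has norm at most $\|x(t)\|_Q\le2\sqrt n$, so the constraints are inactive. Now use $I\preceq Q\preceq2I$. ∎

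### 4.2 Approximation Error of a Generator

**Object of study.** Define

$$\mathrm{Gap}(f)=\mathbb E\big[\ell(f(\pi),\pi)-\mathrm{OPT}(\pi)\big].$$

Let $\mathcal E_k(M)$ be its infimum over $k$-column generators with $M$ pieces. Let $\mathcal E_k(L,U)$ be its infimum over $k$-column ReLU networks with at most $L$ hidden layers and $U$ hidden units. From now on, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $n$.

## 5 Approximation Rates for Well-Conditioned QPs

### 5.1 Localizing the Curvature on One Piece

Fix a generator $f$ and a piece $C\subseteq\Omega$ of positive volume. Choose $u_1,\dots,u_d\in C-C$ whose determinant is, in absolute value, at least half the supremum over such choices. Let $|\cdot|_C$ be the Euclidean norm in which they are orthonormal. By Cramer's rule, every $u\in C-C$ has coefficients at most 2 in absolute value, so $|u|_C\le2\sqrt d$.

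Delete columns of $f|_C$ to obtain an affine matrix $P(t)$ that, for almost every $t\in C$, has full column rank and the same range $V(t)$ as $f(t)$. Let $P'$ be its linear part, and put

$$y=(P^\top P)^{-1}P^\top x,\qquad \zeta=x-Py .$$

Thus $\|\zeta(t)\|=\mathrm{dist}(x(t),V(t))$. Differentiating $x=\zeta+Py$ twice shows that, for every $\mu\perp V(t)$,

$$\mu^\top D^2x[u,v]=\mu^\top D^2\zeta[u,v]+\mu^\top P'(u)\,Dy[v]+\mu^\top P'(v)\,Dy[u].\tag{1}$$

The last two terms may be very large, but each has rank at most $k$ as a bilinear form. The next lemma controls the remaining term.

**Lemma 5.1.** There is a constant $\kappa=\kappa(n)$ with the following property. Call an interior point $t$ of $C$ *$\delta$-regular* if $P(t)$ has full column rank, $\|\zeta(t)\|\le\delta$, and

$$\|D^2\zeta(t)[u,v]\|\le\kappa\delta\,|u|_C|v|_C\quad\text{for all }u,v .$$

Then, for every $\delta>0$, the points of $C$ that satisfy $\|\zeta\|\le\delta$ but are not $\delta$-regular have volume at most $\frac14\mathrm{vol}(C)$.

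*Proof sketch.* The entries of $\zeta$ are rational functions of bounded degree. Along a line, such a function cannot be both small and steep on a large set. The full proof is in Appendix A.1. ∎

Suppose the $\delta$-regular points of all pieces together have volume at most $\frac14\mathrm{vol}(\Omega)$. Then $\|\zeta\|>\delta$ with probability at least $\frac12$, and Proposition 4.1 gives

$$\mathrm{Gap}(f)\ge\delta^2/4.\tag{2}$$

**Lemma 5.2.** Let $s\ge1$ be an integer. Suppose that for every $t\in\Omega$, and every $k$-dimensional subspace $V$ within distance $\frac14$ of $x(t)$, there is a unit vector $\mu\perp V$ such that $\mu^\top D^2x(t)$ has $2(k+s)$ singular values $\gtrsim1$. Then every generator satisfies $\mathrm{Gap}(f)\gtrsim M_{2s}^{-2/s}$.

*Proof.* Let $\delta\le\frac14$, and let a piece $C$ contain a $\delta$-regular point $t$. Choose $\mu$ for a $k$-dimensional subspace containing $V(t)$, and put $Z=\mu^\top D^2\zeta(t)$. By (1) and Weyl's inequality, $Z$ has $2s$ singular values $\gtrsim1$. Hence some $2s\times2s$ minor satisfies $|\det Z_{IJ}|\gtrsim1$.

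Let $K_I=(C-C)\cap\mathbb R^I$, where $\mathbb R^I$ is the coordinate subspace, and define $K_J$ likewise. Take any $2s\times2s$ matrices $S$ and $T$ with columns in $K_I$ and $K_J$ respectively. By regularity, the entries of $S^\top Z_{IJ}T$ are $O(\delta)$. Therefore $|\det S|\,|\det T|\lesssim\delta^{2s}$.

By Cramer's rule, the volume of a bounded subset of $\mathbb R^{2s}$ is at most a constant times the supremum of the determinants formed from its points. So $\mathrm{vol}(K_I)\mathrm{vol}(K_J)\lesssim\delta^{2s}$. After relabeling, $\mathrm{vol}(K_I)\lesssim\delta^s$. Give $C$ the label $I$.

Every slice of $C$ parallel to $\mathbb R^I$ lies in a translate of $K_I$. Each such slice of $\Omega$ meets at most $M_{2s}$ pieces. By Fubini's theorem, the pieces labeled $I$ have total volume $O(M_{2s}\delta^s)$, and there are $O(1)$ labels. Take $\delta$ to be a small constant times $M_{2s}^{-1/s}$ and apply (2). ∎

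### 5.2 Separable QPs

Here $x_i=g_i/q_i$. It is natural to spend $k-1$ columns on leaving $k-1$ coordinates free. The following construction uses the same columns to perform $k-1$ divisions as well.

Suppose $2k-1\le n$. Write $*=2k-1$, and $j'=j+k-1$ for $1\le j<k$. Given $\Lambda>0$ and numbers $z_i$ for $2k\le i\le n$, define $P$ by its action on $y=(y_0,\dots,y_{k-1})$:

$$(Py)_j=\Lambda(q_{j'}y_j-g_{j'}y_0),\qquad (Py)_{j'}=q_*y_j,\qquad (Py)_*=g_*y_0,\qquad (Py)_i=z_iy_0.\tag{3}$$

**Lemma 5.3.** The matrix (3) is affine in $(q,g,z)$, has full column rank, and satisfies

$$\mathrm{dist}(x,\mathrm{range}\,P)^2\le\frac{16k}{\Lambda^2}+\sum_{i\ge2k}(z_i-q_*x_i)^2 .$$

*Proof.* The rows $j'$ and $*$ give full rank. Take $y_0=1/q_*$ and $y_j=x_{j'}/q_*+x_j/(\Lambda q_{j'})$. Then $(Py)_j=x_j$, $(Py)_*=x_*$, $|(Py)_{j'}-x_{j'}|\le4/\Lambda$, and $(Py)_i=z_i/q_*$. ∎

Thus only $n-2k+1$ coordinates have to be predicted. No generator achieves a better rate.

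**Theorem 5.4 (Separable QPs).** If $2k>n$, then $\mathcal E_k(1)=0$. If $2k\le n$, put $s=n-2k+1$. Then:

1. $\mathcal E_k(M)\asymp M^{-2/s}$ for all $M\ge1$.
2. For $L\ge2$ and $U\ge8sL$,
$$\Big(3+\frac{3U}{2sL}\Big)^{-4L}\lesssim\ \mathcal E_k(L,U)\ \le\ 64s\Big(\frac{U}{8sL}\Big)^{-4(L-1)} .$$
3. With unrestricted depth, the least number of hidden units that achieves a gap of at most $\epsilon\in(0,1)$ lies between $\frac s2\log_2(1/\epsilon)-O(1)$ and $2s\log_2(1/\epsilon)+O(1)$.

*Proof.* **Lower bounds.** For a $k$-dimensional subspace $V$, let $\psi(V)$ be the maximum, over unit vectors $\mu\perp V$, of the $(n-k+1)$-th largest of the numbers $|\mu_i|$. This function is continuous.

If $\psi(V)=0$, then a generic vector of $V^\perp$ has at most $n-k$ nonzero entries. Since $\dim V^\perp=n-k$, the space $V^\perp$ is a coordinate subspace. So $V$ is at distance at least $\frac12$ from the cube $[\frac12,2]^n$, which contains $x(t)$. By compactness, $\psi\gtrsim1$ on the subspaces within distance $\frac14$ of this cube.

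The matrix $\mu^\top D^2x$ is block diagonal, with blocks

$$\mu_i\begin{pmatrix}2g_i/q_i^3&-q_i^{-2}\\-q_i^{-2}&0\end{pmatrix}.$$

Both singular values of each block are $\gtrsim|\mu_i|$. So Lemma 5.2 applies with $k+s=n-k+1$. Together with Lemma 3.2, it gives all three lower bounds.

**Upper bounds.** Split $[\frac12,2]$ into $N=\lfloor M^{1/s}\rfloor$ equal intervals. For $i\ge2k$, let $\hat x_i$ be the left endpoint of the interval containing $x_i$. A condition $\alpha\le x_i<\beta$ is linear in $(q_i,g_i)$, so this defines at most $N^s$ convex pieces. Use (3) with $z_i=q_*\hat x_i$ and let $\Lambda\to\infty$. The gap is $O(N^{-2})$, which proves part 1.

For parts 2 and 3, Appendix A.2 computes $z_i$ by long division.

If $2k>n$, use (3) with $\lfloor n/2\rfloor+1$ columns and pad with zero columns. When $n$ is even, omit row $*$ and set $q_*=1$. No $z_i$ is needed, so the generator is affine, and its gap tends to zero as $\Lambda\to\infty$. ∎

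### 5.3 Dense QPs

For a direction $u=(E,\gamma)$, differentiating $Qx=g$ gives

$$\xi:=Dx[u]=Q^{-1}(\gamma-Ex),\qquad D^2x[u,u']=-Q^{-1}(E\xi'+E'\xi).\tag{4}$$

Lemma 5.2 will give the lower bound $M^{-2/(n-k)}$, which leaves room for each column to remove one dimension. The next lemma shows that, for most $k$, the columns remove none.

**Lemma 5.5.** If $k\le n-6\sqrt n$, then the $\delta$-regular points of any piece have volume $O(\delta^n)$.

*Proof sketch.* Put $p=\lceil\sqrt{3n}\rceil$. Group the regular points by the size $h$ of the $(k+p)$-th singular value of $Dx$ in the norm $|\cdot|_C$. Let $X$ be the set of solutions of one group. Let $F$ be the set of instances in the piece that share a given solution in $X$.

If $h$ is large, the solution moves in more directions than the solver can track. Identity (1) then makes $F$ thin in $p^2-k$ directions. If instead $X$ is large compared with $h$, comparing $Dx$ at different points makes $F$ thin in $p^2$ directions. A geometric mean of the two estimates gives $\mathrm{vol}(X)\mathrm{vol}(F)\lesssim\delta^n(\delta/h)^{n/3}$, which is summable over dyadic $h\ge\delta$. The full proof is in Appendix A.3. ∎

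**Theorem 5.6 (Dense QPs).** Let $1\le k<n$.

1. If $k\le n-6\sqrt n$, then
$$M^{-2/n}\lesssim\mathcal E_k(M)\le M^{-2/n+o(1)}\qquad(M\to\infty).$$
The upper bound is achieved by a constant guess of the solution on each piece.
2. $\mathcal E_k(M)\lesssim M^{-2/\binom{n-k+2}{2}}$. This exponent is strictly better than that of part 1 when $n\ge13$ and $k\ge n-\sqrt n$.
3. $\mathcal E_k(M)\gtrsim M^{-2/(n-k)}$, and $\mathcal E_k(L,U)\gtrsim\big(3+\frac{3U}{2(n-k)L}\big)^{-4L}$.

*Proof.* For the lower bound in part 1, Lemma 5.5 bounds the total volume of regular points by $O(M\delta^n)$. Apply (2) with $\delta$ a small constant times $M^{-1/n}$. The constructions for parts 1 and 2 are in Appendix A.4.

For part 3, take any unit vector $\mu$ and put $\lambda=Q^{-1}\mu$. By (4),

$$\mu^\top D^2x[u,u']=-(E\lambda)^\top\xi'-(E'\lambda)^\top\xi .$$

The map $u\mapsto(E\lambda,\xi)$ is onto $\mathbb R^{2n}$, so this form has rank $2n$. By compactness, its $2n$-th singular value is $\gtrsim1$, uniformly in $t$ and $\mu$. Apply Lemma 5.2 with $s=n-k$, and then Lemma 3.2. ∎

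In the range of part 1, a ReLU network therefore needs at least $\frac n2\log_2(1/\epsilon)-O(1)$ units to reach gap $\epsilon$, whether it outputs one column or $\lfloor n-6\sqrt n\rfloor$.

## 6 Extension to Other Settings

### 6.1 Matching the Optimal Solution

Nguyen and Nguyen also consider the loss $\|x(t)-\tilde x\|^2$. By Proposition 4.1, this loss is within constant factors of the gap, and it is at most $2\rho^2$. This gives the following corollary.

**Corollary 6.1.** Theorems 5.4 and 5.6 hold for the expected matching loss, with the constant 64 replaced by 128.

### 6.2 Input-Dependent Equality Constraints

So far, the error has tended to zero as the network grows. Active constraints can prevent this. Consider

$$\min\big\{\tfrac12x^\top Qx+c^\top x\ \big|\ Bx=0,\ \|x\|_\infty\le1\big\},\qquad B\in\mathbb R^{r\times n},\quad 1\le r<n,\tag{5}$$

with each equality given to the network as two inequalities. Assume that $Q\succeq0$, that $(Q,c)$ is bounded, and that $B$ has a density conditionally on $(Q,c)$. These instances also satisfy the regularity assumptions of Nguyen and Nguyen.

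**Theorem 6.2.** For every such distribution:

1. If $k<r$, every generator $f$ with finitely many pieces satisfies $\mathrm{range}f(\pi)\cap\ker B=\{0\}$ almost surely. Hence $\ell(f(\pi),\pi)=0$ almost surely.
2. If $k\ge r$, the infimum of $\mathrm{Gap}(f)$ over ReLU networks with two hidden layers is zero.

For example, take $Q=I$, a fixed unit vector $c$, and a standard Gaussian $B$. Then $\mathbb E[\mathrm{OPT}]=-(n-r)/(2n)$. Every ReLU network with $k<r$ has gap exactly $(n-r)/(2n)$, although an unrestricted generator solves the problem with one column.

*Proof.* Part 2 is proved in Appendix B. For part 1, fix $(Q,c)$ and the affine formula $P(B)$ of one piece. Delete columns so that $P(B)$ has full column rank for almost every $B$, without changing its range there. It suffices to show that $BP(B)$ has full column rank for one $B$, since it then does for almost every $B$.

Suppose not. Then there is a rational vector $y(B)$, one of whose coordinates is identically 1, such that $x(B)=P(B)y(B)$ satisfies $Bx(B)\equiv0$. Choose $B_0$ of rank $r$ at which $y$ is smooth and $P$ has full column rank. Then $x(B_0)\ne0$. Since $k<r$, some $\lambda\ne0$ satisfies $\lambda^\top B_0P(B_0)=0$. After changing bases in $\mathbb R^r$ and $\mathbb R^n$, we may assume

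$$\lambda=e_1,\qquad B_0=[I_r\ \ 0],\qquad x(B_0)=e_{r+1}.$$

For $a=(0,a_2,\dots,a_r)$, let $E$ have entries $E_{1i}=E_{i,r+1}=a_i$ for $2\le i\le r$, and zeros elsewhere. These matrices form a space of dimension $r-1$, while $Dy(B_0)$ has rank at most $k-1\le r-2$. So we can choose $a\ne0$ with $Dy(B_0)[E]=0$.

Differentiate $Bx=0$ along $B_0+\tau E$ at $\tau=0$. The first derivative gives $B_0\dot x=-a$, so the first $r$ coordinates of $\dot x$ are $-a$. The second derivative gives

$$e_1^\top B_0\ddot x=-2e_1^\top E\dot x=2\|a\|^2>0 .$$

But $P$ is affine and $\dot y=0$, so $\ddot x=P(B_0)\ddot y$. Hence $e_1^\top B_0\ddot x=0$, a contradiction. ∎

A weaker threshold holds for architectures that multiply their inputs.

**Proposition 6.3.** The conclusion of Theorem 6.2(1) holds for a generator that selects among finitely many polynomial maps of degree at most $\Delta$, provided $k(\Delta+1)\le r$.

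*Proof.* Argue as above, taking the nonzero entries of $y$ to be signed minors of $BP(B)$ of order less than $k$. Then $x=Py$ is a nonzero polynomial vector with $Bx\equiv0$. Its degree is at most $(k-1)(\Delta+1)+\Delta<r$.

Split $x$ into components that are homogeneous in each row of $B$ separately. Each component is annihilated by $B$. Having degree less than $r$, it does not depend on some row $b_i$. It is then orthogonal to every $b_i\in\mathbb R^n$, so it vanishes. This contradicts $x\not\equiv0$. ∎

Eliminating the equalities through a null-space basis, before calling the network, avoids this obstruction. Theorem 6.2 shows that for $k<r$ a larger ReLU network cannot replace that step.

## 7 Conclusion and Future Works

We determined how much a projected solve adds to a piecewise-affine predictor on three families of QPs. An extra column removes two dimensions from the approximation problem for separable QPs, and none for dense QPs until $k=n-\Theta(\sqrt n)$. With $r$ generic equality constraints, exactly $r$ columns are needed.

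The rates of Section 5 describe high accuracy at fixed $n$, and we have not optimized their constants. Our network constructions use skip connections and large weights. For dense QPs, the matching upper bound counts pieces rather than ReLU units. The optimal number of units in that case remains open, as does the exact exponent for $k>n-6\sqrt n$.

## A Proofs for Section 5

### A.1 Proof of Lemma 5.1

Let $\phi$ be a rational function of degree at most $\Delta$. We first show that, for $0\ne u\in C-C$ and $a,K>0$,

$$\mathrm{vol}\{t\in C:\ |\phi|\le a,\ |\partial_u\phi|>Ka\}\le\frac{2\Delta d}{K}\,\mathrm{vol}(C).\tag{6}$$

On almost every line $\tau\mapsto t+\tau u$, the function $\phi$ is either constant or takes each value at most $\Delta$ times. Hence $\int_{|\phi|\le a}|\partial_u\phi|\,d\tau\le2a\Delta$. The set in (6) therefore has $\tau$-measure at most $2\Delta/K$ on the line.

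Let $C'$ be the orthogonal projection of $C$ onto $u^\perp$. Integrating over $C'$ bounds the left side of (6) by $(2\Delta/K)\|u\|\,\mathrm{vol}(C')$. The length of the chord of $C$ parallel to $u$ is a nonnegative concave function on $C'$, and it takes a value at least $\|u\|$. Comparison with a cone gives $\mathrm{vol}(C)\ge\|u\|\,\mathrm{vol}(C')/d$. This proves (6).

The functions $\zeta_l$ and $\partial_{u_i}\zeta_l$ are rational, of degree at most some $\Delta=\Delta(n)$, whatever the coefficients of $P$. Put $K=8\Delta d(nd+nd^2)$. Apply (6) to each $\zeta_l$ in each direction $u_i$, with $a=\delta$. Apply it again to each $\partial_{u_i}\zeta_l$ in each direction $u_j$, with $a=K\delta$.

The $nd+nd^2$ exceptional sets have total volume at most $\frac14\mathrm{vol}(C)$. Outside them and a null set, $\|\zeta\|\le\delta$ implies $|\partial_{u_i}\partial_{u_j}\zeta_l|\le K^2\delta$ for all $i,j,l$. So we may take $\kappa=K^2d\sqrt n$. ∎

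### A.2 The Networks in Theorem 5.4

For $v\in[0,2]$, the *gate*

$$\mathrm{ReLU}(\Lambda\omega+v)-\mathrm{ReLU}(\Lambda\omega)$$

uses two units. It equals $v\cdot\mathbf 1[\omega\ge0]$ unless $-2/\Lambda<\omega<0$. We first treat all gates as exact.

Fix integers $w\ge2$ and $J\ge1$. To divide $a\in[1,2]$ by $q\in[1,2]$, put $R_0=a/2$, which is almost surely less than $q$. For $j=1,\dots,J$, put

$$a_j=\sum_{b=1}^{w-1}\mathbf 1[wR_{j-1}-bq\ge0],\qquad R_j=wR_{j-1}-a_jq\in[0,q).$$

The quotient $\phi=2\sum_ja_jw^{-j}$ satisfies $0\le a/q-\phi\le2w^{-J}$. The remainders are computed by $J$ layers of $w-1$ gates each. For any available $v\in[0,2]$, the product $\phi v$ is a linear combination of $(w-1)J$ further gates with the same thresholds.

For each $i\ge2k$, run two divisions in parallel. The first divides $g_i$ by $q_i$ and has quotient $\phi$. It supplies $\phi q_*$ and $\eta=g_i-\phi q_i$, where $0\le\eta\le\min(2,4w^{-J})$. The second divides $q_*$ by $q_i$ and has quotient $\phi'$. One more layer computes $\phi'\eta$. Set $z_i=\phi q_*+\phi'\eta$. Since $q_*x_i=\phi q_*+(q_*/q_i)\eta$, we have

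$$|z_i-q_*x_i|\le8w^{-2J}.$$

The network that outputs (3) has $J+1$ hidden layers. It has $4s(w-1)J$ gates, and so $8s(w-1)J$ units.

All thresholds in the exact computation are nonzero almost surely. So the probability that some gate is inexact tends to zero as $\Lambda\to\infty$, and the gap on that event is at most $2n$. Lemma 5.3 shows that the limit superior of the expected gap is at most $64s\,w^{-4J}$.

For part 2, take $J=L-1$ and $w=1+\lfloor U/(8sL)\rfloor$. For part 3, take $w=2$ and $J=\frac14\log_2(1/\epsilon)+O(1)$. ∎

### A.3 Proof of Lemma 5.5

Put $p=\lceil\sqrt{3n}\rceil$. The hypothesis forces $n>36$, so $3p\le6\sqrt n\le n-k$.

For a regular point $t$, let $h(t)$ be the $(k+p)$-th largest singular value of $Dx(t)$, viewed as a map from $(\mathbb R^d,|\cdot|_C)$ to $\mathbb R^n$. Let $G_\delta$ be the set of regular points with $h(t)\le\delta$. For $h=2\delta,4\delta,\dots$, let $G_h$ be the set of regular points with $h/2<h(t)\le h$. We show that

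$$\mathrm{vol}(G_h)\lesssim\delta^n(\delta/h)^{n/3}\qquad(h=\delta,2\delta,4\delta,\dots).\tag{7}$$

Summing (7) proves the lemma. By inner regularity, it suffices to bound a compact set $G\subseteq G_h$ of positive volume.

Let $X=x(G)$, which is compact and has positive volume. Put $F_z=\{Q':(Q',Q'z)\in C\}$. The change of variables $g=Qz$ has Jacobian $\det Q\le2^n$, so

$$\mathrm{vol}(G)\le2^n\int_X\mathrm{vol}(F_z)\,dz.\tag{8}$$

Fix $t=(Q,g)\in G$ with solution $z$, and put $F=F_z-Q$. Every $E\in F$ is symmetric with $\|E\|\le1$. The direction $u_E=(E,Ez)$ lies in $C-C$, so $|u_E|_C\lesssim1$. By (4), at any instance $t'=(Q',g')$ with solution $z'$,

$$Dx(t')[u_E]=(Q')^{-1}E(z-z').\tag{9}$$

In particular, $Dx(t)[u_E]=0$. We may compute $\mathrm{vol}(F)$ using the entries of $E$ in any orthonormal basis, since orthogonal conjugation preserves volume on symmetric matrices.

**Step 1: $\mathrm{vol}(F)\lesssim(\delta/h)^{p^2-k}$.** This is trivial if $h=\delta$, so assume $h(t)>h/2$.

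The span of the top $k+p$ right singular vectors of $Dx(t)$ meets $\ker Dy(t)$ in dimension at least $p$. Hence there are $v_1,\dots,v_p$ with $Dy[v_j]=0$ and $|v_j|_C\le2/h$ whose images $\xi_j=Dx[v_j]$ are orthonormal.

The space $Q^{-1}V(t)^\perp$ has dimension at least $n-k\ge2p$. It therefore contains orthonormal vectors $\lambda_1,\dots,\lambda_p$ that are orthogonal to all the $\xi_j$. Apply (1) and (4) with $\mu_i=Q\lambda_i$ and the directions $u_E,v_j$:

$$-\lambda_i^\top E\xi_j=\mu_i^\top D^2\zeta[u_E,v_j]+\mu_i^\top P'(v_j)\,Dy[u_E].$$

By regularity, the first term on the right is $O(\delta/h)$. The second depends on $E$ only through the vector $Dy[u_E]$, which has at most $k$ entries, and it is linear in that vector. So the array $(\lambda_i^\top E\xi_j)_{i,j}$ lies within $O(\delta/h)$ of a fixed subspace of $\mathbb R^{p\times p}$ of dimension at most $k$.

In an orthonormal basis extending the $\lambda_i$ and $\xi_j$, this array is an off-diagonal block of $E$. It thus consists of $p^2$ independent coordinates. All coordinates of $E$ are bounded, so the claim follows.

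**Step 2: $\mathrm{vol}(F)\lesssim(h^n/\mathrm{vol}(X))^{p^2/n}$.** Choose $z_1,\dots,z_n\in X$ greedily, so that $z_j$ maximizes the distance $\beta_j$ from the affine hull of $z,z_1,\dots,z_{j-1}$. Let $w_1,\dots,w_n$ be the Gram–Schmidt basis of the vectors $z_j-z$. Then $\beta_1\ge\dots\ge\beta_n>0$. Every $z'\in X$ satisfies $|w_j^\top(z'-z)|\le\beta_j$, so

$$\mathrm{vol}(X)\le2^n\beta_1\cdots\beta_n .$$

Write $z_j=x(t_j)$ with $t_j\in G$. Since $h(t_j)\le h$, the map $Dx(t_j)$ sends $C-C$ to within $O(h)$ of a subspace of dimension $k+p-1$. By (9), the vector $E(z_j-z)$ lies within $O(h)$ of a subspace of that dimension which does not depend on $E\in F$.

Write $E$ in the basis $(w_j)$ and reveal its columns in order. The vector $z_j-z$ equals $\beta_jw_j$ plus a combination of $w_1,\dots,w_{j-1}$. So, given the first $j-1$ columns, the $n-j+1$ new entries of column $j$ lie within $O(h/\beta_j)$ of an affine subspace of dimension at most $k+p-1$. For $j\le p$, the codimension of this subspace is at least $n-k-2p+2\ge p$.

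The entries are bounded, so for $j\le p$ their admissible values have measure $O(\theta_j^p)$, where $\theta_j=\min(1,h/\beta_j)$. The sequence $\theta_j$ is nondecreasing. Fubini's theorem gives

$$\mathrm{vol}(F)\lesssim(\theta_1\cdots\theta_p)^p\le(\theta_1\cdots\theta_n)^{p^2/n}\lesssim\big(h^n/\mathrm{vol}(X)\big)^{p^2/n}.$$

**Step 3: combining the estimates.** Put $\alpha=n/p^2\le\frac13$. Raise the bound of Step 2 to the power $\alpha$, raise that of Step 1 to the power $1-\alpha$, and multiply. Since $(p^2-k)(1-\alpha)\ge4n/3$ and $\delta\le h$,

$$\mathrm{vol}(F)\lesssim\frac{h^n}{\mathrm{vol}(X)}\Big(\frac\delta h\Big)^{4n/3}.$$

This holds for every $z\in X$. Substituting it into (8) proves (7). ∎

### A.4 The Constructions in Theorem 5.6

**Part 1.** We use iterative refinement with a quantized residual. Fix an integer $N\ge3$. Cut $\Omega$ by a grid in the entries of $Q$, fine enough that each cell has a representative $\hat Q$ with $\|I-Q\hat Q^{-1}\|_{\infty\to\infty}\le1/N$ throughout the cell. The number of cells depends only on $n$ and $N$.

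On each piece, maintain a constant vector $\hat x$ whose residual $R=g-Q\hat x$ satisfies $\|R\|_\infty\le a$. Initially $\hat x=0$ and $a=2$. Split $[-a,a]^n$ into $N^n$ equal cubes, and subdivide the piece according to the cube that contains $R$. The new pieces are convex, because $R$ is linear in $(Q,g)$.

If $\hat R$ is the center of the cube, replace $\hat x$ by $\hat x+\hat Q^{-1}\hat R$. The new residual is

$$R-\hat R+(I-Q\hat Q^{-1})\hat R,$$

and its $\ell_\infty$ norm is at most $2a/N$.

After $J$ rounds, the number of pieces is at most $N^{nJ}$ times the number of initial cells, and $\|x-\hat x\|\lesssim(2/N)^J$. Output the column $\hat x$, padded with zero columns. The gap is at most a constant, depending on $n$ and $N$, times $M^{-(2/n)(1-\log_N2)}$. Since $N$ is arbitrary, the bound follows.

**Part 2.** Let $T$ be the first $k-1$ coordinates and $S$ the remaining $n-k+1$. The block $Q_{SS}$ has $\nu=\binom{n-k+2}{2}$ independent entries. Cut the range of each into $N=\lfloor M^{1/\nu}\rfloor$ equal intervals. In each nonempty cell, fix the block $\hat Q_{SS}$ of one instance. Define the affine generator

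$$P(y_0,y_T)=\big(y_T,\ \hat Q_{SS}^{-1}(g_Sy_0-Q_{ST}y_T)\big).$$

Then $P(1,x_T)=(x_T,\hat Q_{SS}^{-1}Q_{SS}x_S)$, which is within $O(1/N)$ of $x$. So the gap is $O(M^{-2/\nu})$. If $n-k\le\sqrt n$ and $n\ge13$, then $\nu\le(\sqrt n+2)(\sqrt n+1)/2<n$. ∎

## B Proofs for Section 6

**Proof of Theorem 6.2(2).** It suffices to treat $k=r$. Fix $\epsilon>0$.

*A local generator.* Take an instance $\pi_0$ whose matrix $B_0$ has rank $r$. Choose a nonzero $v_1\in\ker B_0$ in the open box with objective value less than $\mathrm{OPT}(\pi_0)+\epsilon$. Choose $w_1,\dots,w_r$ with $B_0w_j=e_j$, and put $v_j=w_j$ for $j\ge2$. With $b_1^\top$ denoting the first row of $B$, let $P(B)$ have the columns

$$(b_1^\top w_1)v_j-(b_1^\top v_j)w_1,\qquad j=1,\dots,r .$$

These columns are linear in $B$ and orthogonal to $b_1$. At $B_0$ they equal $v_1,\dots,v_r$.

The first row of $BP(B)$ vanishes identically, and the other rows equal $[\,0\ \ I_{r-1}]$ at $B_0$. So for $B$ near $B_0$ there is a vector $y(B)$ with $BP(B)y(B)=0$ and $y(B)\to e_1$ as $B\to B_0$. The point $P(B)y(B)$ tends to $v_1$, and it is feasible for $B$ close enough to $B_0$.

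The function $\mathrm{OPT}$ is lower semicontinuous, because the constraints in (5) are closed and the box is compact. Hence this generator has gap at most $2\epsilon$ on a neighborhood of $\pi_0$.

*Gluing.* Choose a compact set of instances with $\mathrm{rank}\,B=r$ and probability at least $1-\epsilon$. Take a grid whose hyperplanes have probability zero. Make it fine enough that every closed cube meeting the compact set lies in one of the neighborhoods above. Shrinking these cubes slightly gives finitely many disjoint closed cubes $C_i$, of total probability at least $1-2\epsilon$. Each has a local generator $P_i$.

The $\ell_1$ distance $\tau_i(\pi)$ from $\pi$ to $C_i$ is a sum of ReLU units. Define, entrywise,

$$f(\pi)=\sum_i\Big[\mathrm{ReLU}\big(P_i(B)-\Lambda\tau_i(\pi)\big)-\mathrm{ReLU}\big(-P_i(B)-\Lambda\tau_i(\pi)\big)\Big].$$

This network has two hidden layers, and for large $\Lambda$ it equals $P_i$ on each $C_i$. Elsewhere the gap is at most $H=\sup|\mathrm{OPT}|<\infty$, since the origin is feasible. Therefore $\mathrm{Gap}(f)\le2\epsilon(1+H)$. ∎
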